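\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\A{{\mathcal A}}
\def\oc{{\operatorname{c}}}

\begin{document}

\title{Optimal Repayment of Student Loans with Simple Interest\\ and Nondecreasing Payment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federal student loans combine income-driven payments, taxable forgiveness, and interest that is not capitalized. The cheapest repayment strategy is known when interest compounds. With simple interest, Guasoni and Huang found it for very small and very large loans and left intermediate balances open. This paper treats all balances, assuming that minimum and maximum payments do not decrease over time. Every optimal strategy switches at most twice, from minimum to maximum payments and back, at times that satisfy explicit equations. Under a further growth condition on the payment bounds, one critical balance separates the loans that should be repaid from those that should be forgiven. Without monotone bounds, the number of switches can be arbitrarily large. Without the growth condition, it can be optimal to seek forgiveness for a loan but to repay a larger one in full.
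\end{abstract}

\section{Introduction}

By 2022, American households owed more than \$1.7 trillion in student debt, mostly to the federal government \cite{GH22}. Three provisions make this debt difficult to manage. Required payments can be tied to income. The balance left after twenty or twenty-five years is forgiven, subject to income tax. Finally, unpaid interest is kept in a separate account, which bears no interest but must be cleared before any principal is repaid.

The first two provisions are well understood. Guasoni, Huang, and Khalili \cite{GHK21} find the cheapest strategy when interest compounds, a result that is also the main theorem of Guasoni and Huang \cite[Theorem 2.1]{GH22}. Below a critical balance, the borrower pays as much as possible until the debt is gone. Above it, maximum payments stop at a critical horizon and minimum payments follow.

The third provision changes the tradeoff. A dollar applied to principal earns the loan rate, whereas a dollar applied to accrued interest earns nothing until that account is empty. Thus, a borrower with accrued interest has a reason to wait, and a borrower without it has a reason to hurry. As the borrower's own payments decide which situation prevails, an optimal strategy could conceivably alternate between the two many times.

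For simple interest, \cite[Corollary 3.2]{GH22} solves the two extreme cases, in which maximum payments never reach the principal, or nondecreasing minimum payments reduce it from the outset. In addition, \cite[Lemmas 3.1 and 3.3]{GH22} show that minimum payments should come first before the principal starts to fall, and last on any interval where it falls. These conditions neither limit the number of switches nor locate them, and \cite{GH22} states the intermediate case as an open problem. We are not aware of later progress on it.

This paper solves the problem when the bounds on payments are nondecreasing, as they are when income above subsistence does not fall. For every balance, an optimal strategy makes maximum payments on at most one interval, whose endpoints satisfy explicit equations (Theorem~\ref{th:main}). Permanent minimum payments are optimal precisely from some balance onward. Under a growth condition, which the PLUS loan calibrations in \cite{GH22} satisfy, there is also a critical balance between full repayment and forgiveness (Theorem~\ref{th:critical}).

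The result for compound interest requires neither monotonicity nor the growth condition. With simple interest, neither can be omitted: Propositions~\ref{prop:sharp} and~\ref{prop:reversal} provide counterexamples. In all other respects the model is that of \cite{GH22}. In particular, it is deterministic and the terms of the contract are fixed.

The proofs view a simple-interest loan as the cheapest among all loans that capitalize interest on a prescribed closed set of dates. Each such loan has linear dynamics, and its growth factor is the exponential function of Hilger's calculus on time scales \cite{ABOP02}. This factor serves as the adjoint variable in a maximum principle. Maximum principles for related dynamics with memory appear in \cite{AC16,BK13}, but the one needed here is derived directly. First-order conditions alone do not exclude repeated switching, and the main step is a second-order argument that does.

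Section~\ref{sec:main} presents the model and the main result, and Section~\ref{sec:critical} studies the dependence on the balance. Sections~\ref{sec:proofs} and~\ref{sec:proofs2} contain the respective proofs, and Section~\ref{sec:conc} concludes.

\section{Model and Main Result}\label{sec:main}

A borrower owes $x>0$, discounts at the rate $r>0$, and is charged the loan rate $\rho:=r+\beta$, where $\beta>0$. Payments are made at a rate $\alpha$ chosen from
\[
\A:=\{\alpha \text{ measurable}: m(t)\le\alpha_t\le M(t)\text{ for } 0\le t\le T\},
\]
where $m,M:[0,T]\to(0,\infty)$ are integrable and $m<M$. Interest accrues only on the principal $p$, which is the running minimum of the total balance $b$:
\begin{equation}\label{eq:dyn}
db_t=(\rho p_t-\alpha_t)\,dt,\qquad b_0=x,\qquad p_t=\min_{0\le s\le t}b_s .
\end{equation}
The principal starts to fall at $\theta$ and the loan terminates at $\tau$, where
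\[
\theta:=\inf\{t:p_t<x\}\wedge T,\qquad \tau:=\inf\{t:b_t=0\}\wedge T .
\]
A strategy \emph{repays in full} if $b_\tau=0$, and otherwise it \emph{ends in forgiveness}. The forgiven amount is taxed at the rate $\omega\in(0,1)$, so the problem is
\begin{equation}\label{eq:J}
v(x):=\inf_{\alpha\in\A}J(x,\alpha),\qquad J(x,\alpha):=\int_0^\tau e^{-rt}\alpha_t\,dt+\omega e^{-r\tau}b_\tau .
\end{equation}
Strategies that agree a.e.\ on $[0,\tau]$ are identified. Recall from \cite{GHK21} the critical horizon
\[
t_\oc:=\Big(T+\frac{\log\omega}{\beta}\Big)^+,
\]
and for $0\le t_0\le t_1\le T$ set $\alpha^{t_0,t_1}:=m+(M-m)1_{(t_0,t_1]}$.

\begin{theorem}\label{th:main}
Let $m$ and $M$ be nondecreasing. For any $x>0$ an optimal strategy exists, and every optimal strategy $\alpha$ is of one of the following types.
\begin{itemize}
\item[(i)] \emph{(min)} $\alpha=m$, and it ends in forgiveness.
\item[(ii)] \emph{(min-max)} $\alpha=\alpha^{t_0,t_1}$ repays in full, $t_0\le\theta<t_1=\tau$, and
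\begin{equation}\label{eq:t0pay}
t_0=\Big(\theta-\frac\beta r(\tau-\theta)\Big)^+ .
\end{equation}
\item[(iii)] \emph{(min-max-min)} $\alpha=\alpha^{t_0,t_1}$ ends in forgiveness, $t_0\le\theta<t_1\le t_\oc$, and
\begin{equation}\label{eq:t0t1}
t_0=\frac{\big(\rho\theta-\beta t_\oc+\rho L-\log(1+\rho L)\big)^+}{r},\qquad
t_1=t_\oc-\frac{\rho L-\log(1+\rho\kappa L)}{\beta},
\end{equation}
where $P:=p_{t_1}$ and
\begin{equation}\label{eq:L}
L:=\max\Big\{l\in[0,T-t_1]:\int_{t_1}^{t_1+l}m(t)\,dt\le\rho Pl\Big\},\qquad
\kappa:=\frac{M(t_1)-\rho P}{M(t_1)-m(t_1)} .
\end{equation}
\end{itemize}
In particular, $v(x)=\min_{0\le t_0\le t_1\le T}J(x,\alpha^{t_0,t_1})$.
\end{theorem}

All quantities in the theorem are computed from $(t_0,t_1)$ by integration. In cases (ii) and (iii), $\theta=\inf\{t:\int_0^t\alpha_s\,ds>\rho xt\}$ and
\[
p_t=e^{\rho(t-\theta)}x-\int_\theta^te^{\rho(t-s)}M(s)\,ds,\qquad \theta\le t\le t_1,
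\]
which determines $\tau$ in (ii) and $P$ in (iii). With $u:=t_1+L$, the forgiven balance is
\[
b_T=e^{\rho(T-u)}\Big((1+\rho L)P-\int_{t_1}^um(s)\,ds\Big)-\int_u^Te^{\rho(T-s)}m(s)\,ds,
\]
and case (i) corresponds to $t_1=0$, $P=x$. Equations \eqref{eq:t0pay} and \eqref{eq:t0t1} are necessary conditions, and no uniqueness of their solutions is asserted. The optimum is found by comparing the costs of these solutions with that of the min strategy.

Equation \eqref{eq:t0pay} has a direct interpretation. An extra dollar paid at $t_0$ lies idle until $\theta$, losing the return $r$, and then earns the spread $\beta$ until $\tau$. Maximum payments begin when the two effects cancel.

In case (iii), $L$ is the time for which the principal stays frozen after maximum payments stop. If $L=0$, they stop at the critical horizon. If $L>0$, then $\kappa\in(0,1]$ is the share of the last extra dollar that goes to principal, and they stop \emph{strictly earlier}. When $\rho x<m(0)$, both $\theta$ and $L$ vanish, and the theorem returns the max and max-min strategies of \cite{GHK21}.

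The next result shows that two switches may be needed, and that monotonicity is what prevents more.

\begin{proposition}\label{prop:sharp}
Fix any $r,\beta,\omega,T$ with $t_\oc>0$.
\begin{itemize}
\item[(i)] There are $x>0$ and nondecreasing $m,M$ for which every optimal strategy is of the form $\alpha^{t_0,t_1}$ with $0<t_0<t_1<\tau$.
\item[(ii)] For every $n$, there are $x>0$ and piecewise continuous $m,M$ for which every optimal strategy switches from minimum to maximum payments at least $n$ times.
\end{itemize}
\end{proposition}

Even for arbitrary integrable bounds, optimal strategies exist and use only minimum and maximum payments (Proposition~\ref{prop:bang}).

\section{Critical Balances}\label{sec:critical}

It remains to understand which type of strategy suits which loan. The answer involves the growth condition
\begin{equation}\label{eq:G}
\rho\big(M(t)-m(t)\big)\ \ge\ r\Big(M\Big(\frac{rt+\beta t_\oc}{\rho}\Big)-m(0)\Big)\qquad\text{for }0\le t<t_\oc .
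\end{equation}

\begin{theorem}\label{th:critical}
Let $m$ and $M$ be nondecreasing.
\begin{itemize}
\item[(i)] There is $x^{**}\in(0,\infty)$ such that the min strategy is optimal if and only if $x\ge x^{**}$. For $x>x^{**}$ it is the only optimal strategy.
\item[(ii)] If \eqref{eq:G} holds, there is $x^*\in(0,x^{**}]$ with the following properties. For $x<x^*$, every optimal strategy repays in full. For $x>x^*$, every optimal strategy ends in forgiveness and equals $\alpha^{0,t_1}$ for some $t_1\in[0,t_\oc]$, and any selection of $t_1$ is nonincreasing in $x$. If $t_\oc=0$, then $x^*=x^{**}$.
\end{itemize}
\end{theorem}

Under \eqref{eq:G}, therefore, the optimal strategy passes from min-max to max-min to min as the balance grows, the middle regime being possibly absent. At most one switching time has to be computed in each regime.

Condition \eqref{eq:G} holds whenever $t_\oc=0$, and whenever $m$ and $M$ are constant. If $m(t)=m_0e^{gt}$ and $M(t)=M_0e^{gt}$ with $g\ge0$, it follows from
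\begin{equation}\label{eq:Gexp}
\rho\,(1-m_0/M_0)\ge r\,e^{g\beta t_\oc/\rho}.
\end{equation}
The PLUS loans in \cite[Figure 1]{GH22} have $\rho=7.54\%$, $T=25$, $\omega=40\%$, $g=4\%$, and $m_0/M_0=1/3$. For $r=6\%$ the critical horizon is zero, and for $r=3\%$ the two sides of \eqref{eq:Gexp} are about $5.0\%$ and $3.4\%$. Hence both theorems apply to all balances. By comparison, \cite[Corollary 3.2]{GH22} leaves out those between $m(0)/\rho$ and $\int_0^TM(t)\,dt/(\rho T)$, two amounts that differ here by a factor of about five.

With compound interest a critical balance always exists. With simple interest it may not.

\begin{proposition}\label{prop:reversal}
There are parameters $r,\beta,\omega,T$, nondecreasing bounds $m,M$, and balances $x_1<x_2$ such that every optimal strategy for $x_1$ ends in forgiveness, while every optimal strategy for $x_2$ repays in full.
\end{proposition}

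\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

Lemmas~\ref{lem:dual} and~\ref{lem:first} attach a shadow price to each strategy, and Proposition~\ref{prop:bang} shows that it dictates optimal payments. Lemma~\ref{lem:pause} examines the intervals on which the repayment of principal is interrupted. Propositions~\ref{prop:forgiven} and~\ref{prop:repaid} then show that there is at most one such interval, from which Theorem~\ref{th:main} follows.

For later use, the whole argument allows for initial accrued interest $y\ge0$:
\begin{equation}\label{eq:dyny}
b_t=x+y+\int_0^t(\rho p_s-\alpha_s)\,ds,\qquad p_t=x\wedge\min_{0\le s\le t}b_s .
\end{equation}
The cost and the value are then denoted by $J(x,y,\alpha)$ and $v(x,y)$. Equation \eqref{eq:dyny} is solved on all of $[0,T]$. After full repayment $b=p<0$, so a strategy ends in forgiveness if and only if $b_T>0$.

\begin{remark}\label{rem:basic}
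(a) By Picard iteration and Gronwall's inequality, \eqref{eq:dyny} has a unique solution, which is Lipschitz in $(x,y,\int_0^\cdot\alpha_s\,ds)$ for the uniform norm.

(b) If $\tilde x\ge x+\delta$ with $\delta\ge0$, $\tilde y\ge y$, and $\tilde\alpha\le\alpha$ on $[0,t]$, then $\tilde b\ge b+\delta$ and $\tilde p\ge p+\delta$ on $[0,t]$, because the Picard iterates satisfy these inequalities.

(c) Suppose that $\alpha$ is nondecreasing on $(t,T]$. Then $s\mapsto b_t-p_t+\int_t^s(\rho p_t-\alpha_q)\,dq$ is concave. Let $u$ be the last time in $[t,T]$ at which it is nonnegative. Then $p=p_t$ on $[t,u]$. On $(u,T]$ one has $\alpha>\rho p_t$, so that $b=p$ is strictly decreasing there.

(d) Integrating $d(e^{-rt}b_t)=e^{-rt}(\rho p_t-rb_t-\alpha_t)\,dt$ over $[0,\tau]$ gives
\begin{equation}\label{eq:Jcont}
J(x,y,\alpha)=x+y+\int_0^Te^{-rt}(\rho p_t^+-rb_t^+)\,dt-(1-\omega)e^{-rT}b_T^+ .
\end{equation}
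\end{remark}

Fix $\tau\in(0,T]$, a constant $c>0$, and a closed set $E\subset[0,\tau]$ containing $\tau$, to be thought of as the set of capitalization dates. Write $\hat t:=\min(E\cap[t,\tau])$ and define
\begin{equation}\label{eq:lambda}
\mu(t):=c\exp\Big(\int_t^\tau\frac{\rho\,dq}{1+\rho(\hat q-q)}\Big),\qquad\lambda(t):=\mu(\hat t).
\end{equation}
The function $\mu$ is Lipschitz, with $\mu'=-\rho\mu$ a.e.\ on $E$. The function $\lambda$ equals $\mu$ on $E$ and is constant on $[0,\min E]$. A \emph{gap} of $E$ is a connected component $(s,u)$ of $[\min E,\tau]\setminus E$. On a gap,
\[
\lambda=\mu(u)\ \text{ on }(s,u],\qquad \mu(s)=(1+\rho(u-s))\,\mu(u).
\]

The \emph{shadow price} of a strategy is the function $\lambda$ obtained from the following choices. The time $\tau$ is the terminal time of the strategy. The set $E$ consists of $\tau$ and the support of the measure $-dp$ on $[0,\tau]$, so that $\min E=\theta$. The constant $c$ is $\omega e^{-rT}$ in case of forgiveness and $e^{-r\tau}$ in case of full repayment. The gaps of this set $E$ are called \emph{pauses}.

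\begin{lemma}\label{lem:dual}
For any $\tau,c,E$ as in \eqref{eq:lambda}, any $(x,y,\alpha)$, and any $t\in E$,
\begin{align}
c\,b_\tau&\le\lambda(t)b_t-\int_t^\tau\lambda(q)\alpha_q\,dq,\label{eq:dual1}\\
c\,b_\tau&\le\lambda(0)\big((1+\rho\min E)x+y\big)-\int_0^\tau\lambda(q)\alpha_q\,dq.\label{eq:dual2}
\end{align}
Both are equalities if $\lambda$ is the shadow price of $(x,y,\alpha)$.
\end{lemma}

\begin{proof}
The function $\mu b$ is absolutely continuous, and a.e.\ on $E$
\[
(\mu b)'=\rho\lambda(p-b)-\lambda\alpha\le-\lambda\alpha .
\]
On a gap $(s,u)$, where $p\le b_s$,
\[
\mu(u)b_u-\mu(s)b_s=\mu(u)\int_s^u\big(\rho(p_q-b_s)-\alpha_q\big)dq\le-\int_s^u\lambda(q)\alpha_q\,dq .
\]
Adding the contributions of $E\cap[t,\tau]$ and of the gaps in $[t,\tau]$ yields \eqref{eq:dual1}. Taking $t=\min E$ and using $p\le x$ on $[0,t]$ yields \eqref{eq:dual2}. For the shadow price, $b=p$ on the support of $dp$, $p=b_s$ on each pause $(s,u)$, and $p=x$ on $[0,\theta]$. Hence every step is an equality.
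\end{proof}

\begin{lemma}\label{lem:first}
Let $\lambda$ be the shadow price of $(x,y,\alpha)$. Then
\begin{equation}\label{eq:rep}
J(x,y,\alpha)=\lambda(0)\big((1+\rho\theta)x+y\big)+\int_0^\tau(e^{-rt}-\lambda(t))\alpha_t\,dt .
\end{equation}
For $\tilde\alpha\in\A$, set $\varepsilon:=|\tilde x-x|+|\tilde y-y|+\|\tilde\alpha-\alpha\|_{L^1}$ and $\Delta J:=J(\tilde x,\tilde y,\tilde\alpha)-J(x,y,\alpha)$. As $\varepsilon\to0$,
\begin{equation}\label{eq:first1}
\Delta J\le\lambda(0)\big((1+\rho\theta)(\tilde x-x)+\tilde y-y\big)+\int_0^\tau(e^{-rt}-\lambda(t))(\tilde\alpha_t-\alpha_t)\,dt+o(\varepsilon).
\end{equation}
If $u\in E$ and $\tilde\alpha=\alpha$ after $u$, then also
\begin{equation}\label{eq:first2}
\Delta J\le\int_0^ue^{-rt}(\tilde\alpha_t-\alpha_t)\,dt+\lambda(u)(\tilde b_u-b_u)+o(\varepsilon).
\end{equation}
If $\alpha$ ends in forgiveness, the terms $o(\varepsilon)$ can be omitted for small $\varepsilon$.
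\end{lemma}

\begin{proof}
In all cases $J(x,y,\alpha)=\int_0^\tau e^{-rt}\alpha_t\,dt+cb_\tau$. By Lemma~\ref{lem:dual}, it suffices to show that
\begin{equation}\label{eq:upper}
J(\tilde x,\tilde y,\tilde\alpha)\le\int_0^\tau e^{-rt}\tilde\alpha_t\,dt+c\,\tilde b_\tau+o(\varepsilon).
\end{equation}
If $b_T>0$, then $\tilde b_T>0$ for small $\varepsilon$, and \eqref{eq:upper} is an equality without remainder. Otherwise $c=e^{-r\tau}$, and as $\omega<1$ and $\tilde b_{\tilde\tau}\ge0$,
\[
J(\tilde x,\tilde y,\tilde\alpha)\le\int_0^{\tilde\tau}e^{-rt}\tilde\alpha_t\,dt+e^{-r\tilde\tau}\tilde b_{\tilde\tau}
=\int_0^\tau e^{-rt}\tilde\alpha_t\,dt+c\,\tilde b_\tau+\int_\tau^{\tilde\tau}e^{-rt}(\rho\tilde p_t-r\tilde b_t)\,dt .
\]
Between $\tau$ and $\tilde\tau$, the pairs $(b,p)$ and $(\tilde b,\tilde p)$ have opposite signs, so $\tilde b$ and $\tilde p$ are $O(\varepsilon)$ there. Moreover $\tilde\tau\to\tau$, because $b>0$ before $\tau$ and $b<0$ after it. The last integral is therefore $o(\varepsilon)$.
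\end{proof}

\begin{proposition}\label{prop:bang}
For arbitrary integrable bounds $0<m<M$, an optimal strategy exists and $v$ is continuous. Let $\alpha$ be optimal, with shadow price $\lambda$, and set $\phi(t):=e^{rt}\lambda(t)$. Then $\{\phi=1\}$ is a null set and
\[
\alpha=M1_{\{\phi>1\}}+m1_{\{\phi<1\}}\qquad\text{a.e.\ on }[0,\tau].
\]
\end{proposition}

\begin{proof}
The set $\A$ is weakly sequentially compact in $L^1$, and weak convergence in $\A$ implies uniform convergence of cumulative payments. By Remark~\ref{rem:basic}(a) and \eqref{eq:Jcont}, $J$ is jointly continuous along such sequences, which proves the first claim.

Apply \eqref{eq:first1} to $\tilde\alpha=\alpha+\delta(\bar\alpha-\alpha)$ and let $\delta\downarrow0$. It follows that $\int_0^\tau e^{-rt}(1-\phi)(\bar\alpha-\alpha)\,dt\ge0$ for all $\bar\alpha\in\A$, which identifies $\alpha$ on $\{\phi\ne1\}$. On $[0,\theta]$ and on each of the countably many pauses, $\phi$ is strictly increasing. On $E$ it agrees with the Lipschitz function $e^{rt}\mu(t)$, whose derivative is $-\beta\phi\neq0$ a.e.\ on $E$ but vanishes a.e.\ on any level set. Thus $\{\phi=1\}$ is null.
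\end{proof}

From here to the end of the proof of Theorem~\ref{th:main}, $m$ and $M$ are nondecreasing and $\alpha$ is optimal. The following elementary fact is used repeatedly:
\begin{equation}\label{eq:ratio}
\frac{M-w}{M-m}\ \text{ is nondecreasing in the numbers $m$ and $M$ in the range } m\le w<M .
\end{equation}

\begin{lemma}\label{lem:pause}
Let $(s,u)$ be a pause, and set $P:=p_s$ and $L:=u-s$.
\begin{itemize}
\item[(i)] $s>\theta$, $p_t>P$ for $t<s$, and $m(s+)\le\rho P<M(s-)$.
\item[(ii)] There is $\sigma\in(s,u]$ such that $\phi<1$ on $(s,\sigma)$ and $\phi>1$ on $(\sigma,u)$.
\item[(iii)] The ratio $(M-\rho P)/(M-m)$ has the same value $\kappa\in(0,1]$ at $s-$, $s$, and $s+$, and
\begin{equation}\label{eq:switch}
e^{rs}\lambda(u)(1+\rho\kappa L)=1 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The time $s$ lies in the support of the nonatomic measure $dp$, and $p$ is constant on $[s,u]$. Hence $s>\theta$ and $b_t\ge p_t>P=b_s$ for $t<s$. By \eqref{eq:dyny},
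\begin{equation}\label{eq:before}
\int_t^s\alpha_q\,dq>\rho P(s-t)\qquad\text{for }t<s,
\end{equation}
whence $M(s-)>\rho P$. For $t\in(s,u)$, the inequality $b_t\ge P$ reads $\int_s^t\alpha_q\,dq\le\rho P(t-s)$, whence $m(s+)\le\rho P$.

(ii) The function $\phi$ is strictly increasing on $(s,u)$, and the last inequality rules out $\alpha=M$ a.e.\ on $(s,u)$.

(iii) Let $\kappa_-$ and $\kappa_+$ be the values of the ratio at $s-$ and $s+$. By (i) and \eqref{eq:ratio}, $0<\kappa_-\le\kappa_+\le1$, and the value at $s$ lies between them.

First, start the pause earlier. For $h<s$, let $\tilde\alpha$ equal $m$ on $(h,s)$ and $\alpha$ elsewhere. Then $\varepsilon=\int_h^s(\alpha-m)\,dt$ is positive by \eqref{eq:before}. On $(h,s)$, the bounds $\alpha\le M(s-)$ and $\kappa_-\le1$ give $\alpha-\rho P\le\kappa_-(\alpha-m(s-))\le\kappa_-(\alpha-m)$. Therefore
\[
p_h-P\le b_h-b_s\le\int_h^s(\alpha_t-\rho P)\,dt\le\kappa_-\varepsilon .
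\]
On $[h,u]$ one has $\tilde p\le p_h$ and $p\ge P$, so $\tilde b_u-b_u\le\varepsilon(1+\rho\kappa_-(u-h))$. Insert this bound in \eqref{eq:first2}, divide by $\varepsilon$, and let $h\uparrow s$. Optimality yields
\begin{equation}\label{eq:left}
e^{rs}\lambda(u)(1+\rho\kappa_-L)\ge1 .
\end{equation}

Next, start the pause later. For $h\in[s,\sigma)$, let $\alpha^h$ equal $M$ on $(s,h]$ and $\alpha$ elsewhere. As $M>\rho P$ after $s$, its balance and principal on $[s,h]$ both equal the decreasing solution $q$ of
\begin{equation}\label{eq:q}
q'=\rho q-M,\qquad q(s)=P .
\end{equation}
Its balance at $u$ is thus at most $B(h):=(1+\rho(u-h))q(h)-\int_h^u\alpha_t\,dt$. Here $B(s)=b_u$ and, for a.e.\ $h\in(s,\sigma)$,
\[
B'=-(M-m)-\rho(u-h)(M-\rho q)\le-(M-m)\big(1+\rho\kappa_+(u-h)\big),
\]
because $M-\rho q\ge M-\rho P\ge\kappa_+(M-m(s+))\ge\kappa_+(M-m)$. By \eqref{eq:first2}, with $\varepsilon=\int_s^h(M-m)\,dt$,
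\begin{equation}\label{eq:right}
\Delta J\le\int_s^h(M(t)-m(t))\chi(t)\,dt+o(\varepsilon),\qquad \chi(t):=e^{-rt}-\lambda(u)\big(1+\rho\kappa_+(u-t)\big).
\end{equation}
Optimality forces $\chi(s)\ge0$. Together with \eqref{eq:left} and $\kappa_-\le\kappa_+$, this implies $\kappa_-=\kappa_+$ and \eqref{eq:switch}.
\end{proof}

\subsection{Two Cases}

The next two results show that maximum payments never resume during a pause. If they did, starting the pause later would reduce the cost at second order.

\begin{proposition}\label{prop:forgiven}
If $\alpha$ ends in forgiveness, then it has at most one pause, and $\phi<1$ on it.
\end{proposition}

\begin{proof}
Suppose that a pause has $\sigma<u$. Then $\lambda(u)=e^{-r\sigma}$, so $\chi(\sigma)<0$. As $\chi$ is convex and $\chi(s)=0$, it is negative on $(s,\sigma)$. In the present case \eqref{eq:right} has no remainder, so $\alpha^h$ is strictly cheaper than $\alpha$ for $h>s$ close to $s$, a contradiction. Hence $\phi<1$ and $\alpha=m$ on every pause.

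If a pause $(s,u)$ were followed by another one starting at $s'$, then $b_u=P$, that is, $\int_s^um(t)\,dt=\rho PL$. It would follow that $m(s'+)\ge\rho P>\rho p_{s'}$, contrary to Lemma~\ref{lem:pause}(i).
\end{proof}

Full repayment is more delicate, because extra payments shorten the loan and thereby lower its shadow price.

\begin{proposition}\label{prop:repaid}
If $\alpha$ repays in full, then it has no pause.
\end{proposition}

\begin{proof}
Suppose that pauses exist.

\emph{Step 1: there is a last pause.} Every pause satisfies $\rho p_u\ge m(0)>0$, while $p_\tau=0$. The supremum $u^*$ of the right endpoints of the pauses is thus less than $\tau$, and $[u^*,\tau]\subset E$. Consequently $e^{ru^*}\mu(u^*)=e^{\beta(\tau-u^*)}>1$. By \eqref{eq:switch}, every pause satisfies $e^{ru}\mu(u)\le e^{rL}$. If the supremum were not attained, there would be pauses with $u\to u^*$ and $L\to0$, contradicting the continuity of $\mu$.

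Let $(s,u)$ be the last pause, keep the notation of Lemma~\ref{lem:pause} and its proof, and set $\eta:=\tau-u>0$. As $\phi(t)=e^{\beta(\tau-t)}$ on $[u,\tau]$, it follows that $\sigma<u$. We may thus take $\alpha=m$ on $(s,\sigma]$ and $\alpha=M$ on $(\sigma,T]$. Equation \eqref{eq:switch} becomes
\begin{equation}\label{eq:H}
H:=1+\rho\kappa L=e^{rL-\beta\eta}.
\end{equation}

\emph{Step 2: the cost of $\alpha^h$.} Since $b_u=P$, one has $\int_s^\sigma(\rho P-m)\,dt=\int_\sigma^u(M-\rho P)\,dt>0$. Hence, for $h\ge s$ close to $s$,
\[
\int_h^\sigma(\rho q(h)-m(t))\,dt>0,\qquad \int_h^u(\rho q(h)-\alpha_t)\,dt\le P-b_h\le0 .
\]
In particular, $d_h:=\rho q(h)-m(h+)$ is positive, and so is $a_h:=M(h+)-\rho q(h)$. By Remark~\ref{rem:basic}(b) and (c), the principal of $\alpha^h$ stays at $q(h)$ until a time $u_h\in(\sigma,u]$, and then falls to zero at a time $\tau_h\le\tau$. With $L_h:=u_h-h$ and $\eta_h:=\tau_h-u_h$, these times solve
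\[
\rho q(h)L_h=\int_h^\sigma m(t)\,dt+\int_\sigma^{u_h}M(t)\,dt,\qquad q(h)=\int_{u_h}^{\tau_h}e^{-\rho(t-u_h)}M(t)\,dt .
\]
As $M-\rho q(h)\ge a_s>0$ after $s$, both $u_h$ and $\tau_h$ are continuous in $h$, and they are nonincreasing. Monotone functions have one-sided limits, so the two equations can be differentiated from the right at every $h$. The right derivatives are
\begin{equation}\label{eq:derivs}
u_h'=-\frac{d_h+\rho L_ha_h}{M(u_h-)-\rho q(h)},\qquad
\tau_h'=-\frac{a_h+d_h+\rho L_ha_h}{e^{-\rho\eta_h}M(\tau_h-)} .
\end{equation}
The cost of $\alpha^h$ exceeds that of $\alpha$ by $j(h):=\int_s^he^{-rt}(M-m)\,dt-\int_{\tau_h}^\tau e^{-rt}M\,dt$, a continuous function with right derivative
\[
j'(h)=e^{-rh}(a_h+d_h)\Big[1-e^{\beta\eta_h-rL_h}\Big(1+\rho L_h\frac{a_h}{a_h+d_h}\Big)\Big].
\]
Write $a:=a_s$ and $d:=d_s$, so that $\kappa=a/(a+d)$. By \eqref{eq:ratio},
\[
\frac{a_h}{a_h+d_h}\ge\kappa_h:=\frac{M(s+)-\rho q(h)}{a+d}.
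\]
Hence $j'(h)<0$ whenever
\[
\Psi(h):=\beta\eta_h-rL_h+\log(1+\rho\kappa_hL_h)
\]
is positive. By \eqref{eq:H}, $\Psi(s)=0$. It remains to show that the right derivative $\Psi'(s)$ is positive, for then $j<0$ just to the right of $s$, contradicting optimality.

\emph{Step 3: $\Psi'(s)>0$.} Set $a_1:=M(u-)-\rho P$ and $a_2:=e^{-\rho\eta}M(\tau-)$. From $P=\int_u^\tau e^{-\rho(t-u)}M(t)\,dt$ and the monotonicity of $M$,
\[
M(u-)(1-e^{-\rho\eta})\le\rho P\le M(\tau-)(1-e^{-\rho\eta}).
\]
It follows that
\begin{equation}\label{eq:a12}
a\le a_1\le a_2,\qquad d\le\rho P\le a_2(e^{\rho\eta}-1).
\end{equation}
Define
\[
z:=\frac a{a_2}\in(0,1],\qquad k:=1-\frac1H=\frac{\rho\kappa L}{H}\in(0,1),\qquad \xi:=\frac{rL}k .
\]
As $k<\log H=rL-\beta\eta$,
\begin{equation}\label{eq:xi}
\xi-1>\frac{\beta\eta}k>0 .
\end{equation}
At $h=s$, \eqref{eq:derivs} and \eqref{eq:a12} give $-\tau_s'=zH/\kappa$ and $-u_s'\ge(d+\rho La)/a_2=-\tau_s'-z$. Therefore
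\[
\eta_s'\ge-z,\qquad -L_s'=1-u_s'\ge\frac{zH}\kappa,\qquad \kappa_s'=\rho\kappa .
\]
Since $r-\rho\kappa/H=(\xi-1)\rho\kappa/H$ is positive,
\begin{equation}\label{eq:Q}
\Psi'(s)=\beta\eta_s'-\Big(r-\frac{\rho\kappa}H\Big)L_s'+\rho k\ \ge\ -\beta z+\rho z(\xi-1)+\rho k .
\end{equation}
If $\beta z\le\rho k$, the right-hand side is positive. Suppose instead that $\beta z>\rho k$. By \eqref{eq:a12} and Bernoulli's inequality,
\[
e^{\rho\eta}\ge1+z\,\frac da\ge\Big(1+\frac da\Big)^z=\kappa^{-z}.
\]
Then \eqref{eq:xi} yields $\xi-1>\rho\eta/z\ge-\log\kappa\ge1-\kappa$. The definitions of $k$ and $\xi$ give $r/\rho=\xi\kappa(1-k)$, so
\[
\frac\beta\rho=1-\xi\kappa(1-k)<1-\kappa(1-k)\le(1-\kappa)+k<(\xi-1)+k .
\]
As $z\le1$, \eqref{eq:Q} now implies $\Psi'(s)\ge\rho z\,(\xi-1+k-\beta/\rho)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The proof applies to any $y\ge0$. By Proposition~\ref{prop:bang}, it only remains to identify the set $\{\phi>1\}$.

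If $\alpha$ repays in full, then $\theta<\tau$, and $E=[\theta,\tau]$ by Proposition~\ref{prop:repaid}. Thus $\phi(t)=e^{\beta\tau+rt-\rho(t\vee\theta)}$, which gives (ii).

If $\alpha$ ends in forgiveness and has no pause, then $E=[\theta,T]$ and $\phi(t)=\omega e^{\beta T+rt-\rho(t\vee\theta)}$, which is largest at $\theta$. If $\phi(\theta)\le1$, then (i) holds. Otherwise $\theta<t_\oc$, and $\{\phi>1\}$ is an interval with endpoints $t_0=(\rho\theta-\beta t_\oc)^+/r$ and $t_1=t_\oc$. The principal keeps falling after $t_1$, so $L=0$ in \eqref{eq:L} by Remark~\ref{rem:basic}(c), and (iii) holds.

By Proposition~\ref{prop:forgiven}, in the only remaining case $\alpha$ ends in forgiveness and has a single pause $(s,u)$, on which $\phi<1$. With $L=u-s$, the shadow price is
\begin{equation}\label{eq:lambdaexp}
\lambda(t)=\begin{cases}\nu e^{-\rho(t\vee\theta)},&t\le s,\\ \omega e^{\beta T}e^{-\rho(t\vee u)},&t>s,\end{cases}
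\qquad\nu:=\omega e^{\beta T}(1+\rho L)e^{-\rho L}.
\end{equation}
As $\phi$ decreases after $u$, it is at most one on $(s,T]$. It increases on $[0,\theta]$ and decreases on $[\theta,s]$, and $\phi(s)=e^{rs}\lambda(u)(1+\rho L)\ge1$ by \eqref{eq:switch}. Hence $\{\phi>1\}$ is an interval with endpoints $t_0=(\rho\theta-\log\nu)^+/r\le\theta$ and $t_1=s>\theta$. By Remark~\ref{rem:basic}(c), $L$ is given by \eqref{eq:L}. Finally, \eqref{eq:switch} reads
\[
\beta t_1=\log(\omega e^{\beta T})-\rho L+\log(1+\rho\kappa L).
\]
Since $t_1>0$ and $\kappa\le1$, the first term on the right is positive, hence equal to $\beta t_\oc$, and $t_1<t_\oc$. This proves (iii).
\end{proof}

The proof also shows that, in cases (ii) and (iii),
\begin{equation}\label{eq:lambda0}
\lambda(0)\ge e^{-rt_0};\qquad\text{if }t_0>0,\text{ then }\lambda(0)=e^{-rt_0}\text{ and }t_0<\theta .
\end{equation}
Moreover, \eqref{eq:lambdaexp} holds throughout case (iii), with $s=t_1$ and $u=t_1+L$.

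\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Fix $x>0$ and $\vartheta\in(\beta t_\oc/\rho,t_\oc)$, and let $m(t)=\rho x+\delta(2t-\vartheta)$ and $M=m+\delta^2$. For small $\delta>0$, $m$ is positive, and every strategy ends in forgiveness and has $\theta\ge\vartheta-\delta>\beta t_\oc/\rho$. The min strategy has $E=[\vartheta,T]$ and $\phi(\vartheta)=e^{\beta(t_\oc-\vartheta)}>1$, so it is not optimal. Thus every optimal strategy is of type (iii), and $t_0>0$ by \eqref{eq:t0t1}.

(ii) Let $K:=2+2\beta/r$ and, for $j=1,\dots,n$,
\[
u_j:=t_\oc-\delta K^j,\qquad L_j:=2\beta\delta K^j/r,\qquad s_j:=u_j-L_j .
\]
For small $\delta>0$, the intervals $[s_j,u_j]$ are disjoint and contained in $(0,t_\oc)$. Take $x>T+1/\rho$. Let $F$ be the piecewise linear function with $F(0)=x$ that has slope $1$ on the first half of each $(s_j,u_j)$ and slope $-1$ elsewhere. Set $m(t):=\rho\min_{q\le t}F(q)-F'(t)>0$.

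The min strategy has balance $F$ and ends in forgiveness, and its pauses are the intervals $(s_j,u_j)$. On the $j$th pause,
\[
\log\phi(t)=\beta(t_\oc-u_j)-r(u_j-t)-\sum_{i<j}\big(\rho L_i-\log(1+\rho L_i)\big),
\]
which increases from $-\beta\delta K^j+O(\delta^2)$ to $\beta\delta K^j+O(\delta^2)$. Fix $\delta$ so small that it changes sign on each pause, and let $M:=m+\varepsilon$.

Uniformly over admissible strategies, $b'=F'+O(\varepsilon)$ a.e. For small $\varepsilon$, every strategy therefore ends in forgiveness and has exactly $n$ pauses, of the form $(s_j,u_j+O(\varepsilon))$. Its function $\log\phi$ is given by the same formula with the perturbed endpoints, so it still changes from negative to positive on each pause. The claim follows from Proposition~\ref{prop:bang}.
\end{proof}

\section{Proofs for Section~\ref{sec:critical}}\label{sec:proofs2}

Theorem~\ref{th:critical} rests on two lemmas, both for nondecreasing $m$ and $M$. The first shows that optimality of minimum payments is inherited by larger debts.

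\begin{lemma}\label{lem:min}
If the min strategy is optimal for $(x_1,0)$, then it is the only optimal strategy for any $(x_2,y_2)$ with $x_2>x_1$ and $y_2\ge0$, and it ends in forgiveness.
\end{lemma}

\begin{proof}
Let $\gamma:=y_2/(x_2-x_1)$. For $x\in[x_1,x_2]$, consider the initial state $(x,y)$ with $y=\gamma(x-x_1)$, and denote by $V(x)$ its value and by $U(x)$ the cost of the min strategy. This strategy ends in forgiveness, by Theorem~\ref{th:main} at $x_1$ and Remark~\ref{rem:basic}(b). By Remark~\ref{rem:basic}(c), its shadow price is
\[
\lambda^x(t)=\omega e^{\beta T}e^{-\rho(t\vee\vartheta(x))},\qquad
\vartheta(x):=\max\Big\{t\le T:\int_0^tm(q)\,dq\le y+\rho xt\Big\}.
\]
As $\vartheta$ is nondecreasing, Proposition~\ref{prop:bang} gives $\lambda^x(t)\le\lambda^{x_1}(t)\le e^{-rt}$.

The function $W(x):=(U(x)-V(x))/x$ is continuous and nonnegative, and $W(x_1)=0$. We claim that, if some $\alpha\ne m$ is optimal at $x>x_1$, then $W(x')>W(x)$ for $x'<x$ close to $x$. The claim implies the lemma. Indeed, if some $\alpha\neq m$ were optimal at $x_2$, then $W$ would have a positive maximum, and the claim would fail at the maximizer.

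To prove the claim, let $\lambda$ be the shadow price of $\alpha$, which is of type (ii) or (iii). Let $\bar\vartheta$ and $\bar\lambda$ be the limits of $\vartheta(x')$ and $\lambda^{x'}$ as $x'\uparrow x$. Then $\bar\lambda(t)\le e^{-rt}$, and $\bar\vartheta\ge t$ whenever $\int_0^tm(q)\,dq<y+\rho xt$. We first check that
\begin{equation}\label{eq:compare}
\lambda\ge\bar\lambda\quad\text{on }[0,t_0]\cup(t_1,\tau].
\end{equation}
If $t_0>0$, then $t_0<\theta$ and $\int_0^\theta m\,dt<\int_0^\theta\alpha\,dt=y+\rho x\theta$. So $\bar\vartheta\ge t_0$ in any case. Thus $\lambda$ and $\bar\lambda$ are both constant on $[0,t_0]$, where $\lambda\ge e^{-rt_0}\ge\bar\lambda$ by \eqref{eq:lambda0}. The interval $(t_1,\tau]$ is nonempty only for type (iii), and there \eqref{eq:compare} is immediate from \eqref{eq:lambdaexp} if $L=0$. If $L>0$, the average of $m$ over $[t_1,u]$ is at most $\rho P<\rho x$, and hence so is its average over $[0,u]$. Then $\bar\vartheta\ge u$, and \eqref{eq:compare} again follows from \eqref{eq:lambdaexp}.

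Since $\lambda>e^{-rt}$ on the nonempty interval $(t_0,t_1)$ and $\bar\lambda\le e^{-rt}$ everywhere, \eqref{eq:compare} implies
\[
I:=\int_0^\tau(e^{-rt}-\lambda(t))\alpha_t\,dt\ <\ \bar I:=\int_0^T(e^{-rt}-\bar\lambda(t))m(t)\,dt .
\]
Let $\delta:=x-x'$. By \eqref{eq:first1}, and by Lemma~\ref{lem:dual} applied with $\lambda^{x'}$ to the min strategy at both $x$ and $x'$,
\begin{align*}
V(x')&\le V(x)-\delta\lambda(0)(1+\rho\theta+\gamma)+o(\delta),\\
U(x)&\le U(x')+\delta\lambda^{x'}(0)(1+\rho\vartheta(x')+\gamma).
\end{align*}
With $\Gamma:=\lambda(0)(1+\rho\theta+\gamma)-\bar\lambda(0)(1+\rho\bar\vartheta+\gamma)$, it follows that
\[
W(x')-W(x)\ge\frac{\delta}{x^2}\big(x\Gamma+U(x)-V(x)\big)+o(\delta).
\]
Now \eqref{eq:rep} gives $V(x)=\lambda(0)((1+\rho\theta)x+y)+I$. Applied to the min strategy at $x'\uparrow x$, it also gives $U(x)=\bar\lambda(0)((1+\rho\bar\vartheta)x+y)+\bar I$. As $\gamma x-y=\gamma x_1$,
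\[
x\Gamma+U(x)-V(x)=\bar I-I+\gamma x_1\big(\lambda(0)-\bar\lambda(0)\big)>0,
\]
which proves the claim.
\end{proof}

The second lemma is the only place where the growth condition is used.

\begin{lemma}\label{lem:G}
If \eqref{eq:G} holds and $y=0$, every optimal strategy of type (iii) has $t_0=0$.
\end{lemma}

\begin{proof}
Suppose that $t_0>0$. By \eqref{eq:lambdaexp} and \eqref{eq:lambda0}, $t_0<\theta$ and $\rho\theta-rt_0=\log\nu\le\beta t_\oc$. Also $\rho x>m(0)$, because $\rho x\theta=\int_0^\theta\alpha_t\,dt$. For $h\le t_0$ close to $t_0$, the strategy $\alpha^{h,t_1}$ ends in forgiveness. Set
\[
\theta_h:=\theta-\frac r\rho(t_0-h)\le\frac{rh+\beta t_\oc}\rho,\qquad R(h):=\rho x\theta_h-\int_0^{\theta_h}\alpha^{h,t_1}_t\,dt .
\]
Then $R(t_0)=0$ and, by \eqref{eq:G}, for a.e.\ such $h$,
\[
R'(h)=M(h)-m(h)-\frac r\rho\big(M(\theta_h)-\rho x\big)>0 .
\]
Hence $R(h)<0$ for $h<t_0$.

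Apply \eqref{eq:dual2} with the set $E\cup[\theta_h,\theta]$. The corresponding function \eqref{eq:lambda} equals $\nu e^{-\rho\theta_h}=e^{-rh}$ on $[0,\theta_h]$, equals $\nu e^{-\rho t}$ on $[\theta_h,\theta]$, and agrees with $\lambda$ afterwards. Thus $J(x,\alpha^{h,t_1})\le F(h)$, where
\[
F(h):=e^{-rh}(x+R(h))+\int_0^\theta e^{-rt}\alpha^{h,t_1}_t\,dt-\int_{\theta_h}^\theta\nu e^{-\rho t}M(t)\,dt+\int_\theta^T(e^{-rt}-\lambda(t))\alpha_t\,dt,
\]
and $F(t_0)=J(x,\alpha)$ by \eqref{eq:rep}. Differentiation gives $F'(h)=-re^{-rh}R(h)>0$ for a.e.\ $h<t_0$. So $\alpha^{h,t_1}$ is strictly cheaper than $\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:critical}]
If $x<\int_0^Te^{-\rho t}m(t)\,dt$, every strategy repays in full, by \eqref{eq:dual2} with $E=[0,T]$. If $\rho x\ge M(T)$, every strategy has $\theta=T$, so the optimum is of type (i).

(i) The set of balances for which the min strategy is optimal is therefore nonempty and bounded away from zero. It is closed by continuity, and Lemma~\ref{lem:min} yields the claim.

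(ii) Let $x^*\in(0,x^{**}]$ be the infimum of the balances for which some optimal strategy ends in forgiveness. Let $x_1$ be such a balance. By Lemma~\ref{lem:G}, that strategy is $\alpha^{0,t_1}$ with $t_1\in[0,t_\oc]$, where $t_1=0$ stands for the min strategy. At time $t_1$ it has some principal $P>0$ and no accrued interest, and minimum payments are optimal for the problem restarted from this state.

Take $x_2>x_1$ and any strategy optimal for $x_2$. By Remark~\ref{rem:basic}(b), its principal at $t_1$ exceeds $P$, and its continuation is optimal for the problem restarted at $t_1$. Lemma~\ref{lem:min}, applied on $[t_1,T]$, shows that it equals $m$ after $t_1$ and ends in forgiveness. By Lemma~\ref{lem:G}, it is $\alpha^{0,t_1'}$ with $t_1'\le t_1$. This proves the assertions for $x>x^*$, and the one for $x<x^*$ holds by definition. If $t_\oc=0$, type (iii) cannot occur, so $x^*=x^{**}$.
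\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reversal}]
Choose $r=\beta=1/2$, and write $l:=\log2$. Let $N(t)$ equal $6/5$ for $t<7l/6$ and $2$ afterwards.

First disregard forgiveness, and consider the payments $N1_{(h,\infty)}$ for $(x,h)$ near $(1,l/3)$. By Remark~\ref{rem:basic}(c),
\[
\theta(x,h)=\frac{14l/3+6h}{5(2-x)},\qquad\tau(x,h)=\theta(x,h)+\log\frac2{2-x},
\]
where $\theta(1,l/3)=4l/3>7l/6$. The cost $C(x,h):=\int_h^{\tau(x,h)}e^{-t/2}N(t)\,dt$ is smooth, with
\[
C_h=\tfrac65e^{-h/2}(e^{f/2}-1),\qquad f:=\log\frac2{2-x}-\theta(x,h)+h .
\]
At $(1,l/3)$ one finds $f=0$, $f_h=-1/5$, and $f_x=1-4l/3>0$. Thus $C_h=0$ at this point, and $C_{hh}<0<C_{hx}$ nearby. Choose $h_-<l/3<h_+$ close to $l/3$ with $C(1,h_-)=C(1,h_+)$. Then there is $\gamma>0$ such that, for small $\varepsilon>0$,
\begin{equation}\label{eq:margin}
C(1+\varepsilon,h_-)\le C(1+\varepsilon,h_+)-\gamma\varepsilon .
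\end{equation}

Next, consider the limiting problem with
\[
T=\tau(1,h_+)-\varepsilon,\qquad\omega=1,\qquad m=N1_{(h_+,T]},\qquad M=N1_{(h_-,T]} .
\]
No principal is repaid by time $h_+$, so the later balance depends on the payments in $[h_-,h_+]$ only through their total. A given total is cheapest when it is paid as late as possible. Hence optimal strategies are of the form $N1_{(h,T]}$ with $h\in[h_-,h_+]$. By the identity in Remark~\ref{rem:basic}(d), such a strategy costs
\[
C(x,h)-\beta\int_{T\wedge\tau(x,h)}^{\tau(x,h)}e^{-rt}b_t\,dt,
\]
where $b$ is the balance in the absence of forgiveness.

For $x_1:=1$, a strategy with $b_T\le0$ costs $C(1,h)\ge C(1,h_+)$ by concavity, while the choice $h=h_+$ costs strictly less. So every optimal strategy has $b_T>0$.

For $x_2:=1+\varepsilon$, a strategy with $b_T\ge0$ has $T\le\tau(x_2,h)\le T+O(\varepsilon)$, and therefore $h\ge h_+-O(\varepsilon)$. As $C_h<0$ near $(1,h_+)$, it costs at least $C(x_2,h_+)-O(\varepsilon^2)$. By \eqref{eq:margin}, for small $\varepsilon$ every optimal strategy has $b_T<0$.

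Fix such an $\varepsilon$, and replace $(\omega,m,M)$ by $(1-1/n,\,m+1/n,\,M+2/n)$ with $n\ge2$. These parameters satisfy the standing assumptions, and the bounds are nondecreasing. Any sequence of optimal strategies for these problems has a weakly convergent subsequence. By Remark~\ref{rem:basic}(a) and \eqref{eq:Jcont}, which also hold for the limiting problem, costs and terminal balances converge along it. The limit is optimal for the limiting problem, because any competitor $\alpha$ is approximated by the admissible strategies $\alpha+1/n$. Hence, for large $n$, all optimal strategies have $b_T>0$ at $x_1$ and $b_T<0$ at $x_2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Simple interest rewards waiting when interest has accrued and rewards haste when it has not. If payment bounds do not decrease, these incentives produce at most one period of maximum payments, whatever the size of the loan. Relative to compound interest, this period may begin later and, for a loan that is eventually forgiven, it may end before the critical horizon.

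Under the growth condition \eqref{eq:G}, small loans are repaid, large ones are forgiven, and a single critical balance divides them. Outside these assumptions, optimal strategies may switch arbitrarily often, and the choice between repayment and forgiveness need not be monotone in the balance.

\end{document}
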